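\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{de}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title[Shape spaces of functional currents]{Shape spaces of functional currents: when the kernel distance is a geodesic distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Currents and functional currents map the diffeomorphic orbit of a shape into a Hilbert space. This gives two distances on the orbit: the kernel distance used in applications, which is the length of a chord, and the geodesic distance of the induced Riemannian metric. We consider compact oriented submanifolds of $\R^n$, $n\geq 2$, and kernels whose test forms are bounded in $C^3$, such as Gaussian kernels. We prove that the two distances are \emph{equal} for all shapes of dimension at least two with measurable signals, and for closed curves with smooth signals. In these cases the metric completion of the orbit is its closed convex hull. Moreover, every absolutely continuous path of this hull joining two shapes can be followed, with an arbitrarily small error in total variation, by an isotopy with exactly the same endpoints. Ordinary currents are included.

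For the remaining curves we obtain a Pythagorean formula. When $n\geq3$ and the shape is a bundle of open fibers, each with a constant signal, it reduces the geodesic distance to a finite-dimensional problem on the endpoints. We also show that the equality fails for all pairs of distinct closed shapes when currents are replaced by oriented varifolds with a Gaussian kernel.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{sec:intro}
Two kinds of distances coexist in shape analysis. Riemannian distances measure the cost of deforming one shape into another \cite{BBM}. They have a clear geometrical meaning, but evaluating them requires an optimization over paths, and the known explicit reductions concern special metrics, mostly on curves \cite{YMSM}. Kernel distances represent shapes as \emph{currents} in the dual $W'$ of a reproducing kernel Hilbert space and take the norm of the difference \cite{VG}. They are given by a double integral, need no correspondence between points, and support linear statistics \cite{Durrleman}. However, the segment between two currents does not consist of shapes. Kernel distances are therefore called \emph{chordal}, and they serve mainly as attachment terms.

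Charon and Trouv\'e \cite{CT} extended this representation to \emph{functional shapes} $S=(X,f)$, where a signal $f$ is carried by a submanifold $X$. One of their concerns was whether the distance between the functional currents $C_S$ agrees with the comparison of shapes by deformations. They proved that a small deformation produces a small distance \cite[Proposition 4]{CT}, and proposed to model populations by an orbit $\cM$ of the diffeomorphism group inside $W'$. The cost that $W'$ itself assigns to a deformation is its length for the Riemannian metric induced on $\cM$. For currents of planar curves, this metric was pointed out by Benn, Marsland, McLachlan, Modin and Verdier \cite[Section 2.2]{Benn}, who set it aside because the chord is much easier to compute. Charon \cite{Charon} formulated it for oriented varifolds, which contain currents as a special case, and listed its properties as an open question. To our knowledge, its geodesic distance has not been determined. The chord is an obvious lower bound.

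The purpose of this paper is to show that, for currents and functional currents, \emph{this lower bound is in most cases the exact value}. Let $X$ be a compact oriented $d$-dimensional submanifold of $\R^n$, $n\geq2$, and let $W$ be continuously embedded in the forms of class $C^3$. Assume that $d\geq2$ and $f$ is measurable, or that $X$ is a union of closed curves and $f$ is smooth. Then any two shapes of the orbit satisfy
\begin{equation}
\label{eq:main}
\inf_{(S_t)}\int_0^1\|\partial_tC_{S_t}\|_{W'}\,dt=\|C_{S_1}-C_{S_0}\|_{W'},
\end{equation}
where $S_t$ moves from $S_0$ to $S_1$ by an ambient isotopy. The shapes stay embedded and their signal is only transported. There is no restriction on topology or codimension. The kernel formula is thus a closed form for the geodesic distance of a parametrization-invariant Riemannian metric, for instance on embedded surfaces of any genus.

We obtain \eqref{eq:main} from a stronger fact: isotopies can follow any absolutely continuous path in the closed convex hull of the orbit, velocities included. As a result this hull is the metric completion of $\cM$, and the arithmetic mean of currents is the Fr\'echet mean in the completion. The statement has limits, which we establish for Gaussian kernels. The infimum is not attained. For closed shapes with distinct supports and bounded signals, it cannot be approached with bounded volume. The equality fails for open fibers with constant signals whose endpoints differ, and for varifolds of distinct closed shapes.

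The closest earlier phenomenon is the vanishing of the $L^2$ geodesic distance, found by Michor and Mumford \cite{MM}, in which fine oscillations also lower the length to its trivial bound. Here that bound is positive, so the oscillations have to reproduce a prescribed velocity. Rindler \cite{Rindler} identifies the homogeneous flat distance between integral cycles with a deformation distance, along trajectories of currents that need not be isotopies. Charon and Pierron \cite{CP} observe that kernel metrics on length measures of convex curves are flat, the set of these measures being already convex. Our constructions borrow several classical ideas: rapid loops that generate a bracket, as in Nash's spirals and in control theory \cite{Nash,Gromov,SL}, approximation by rearranging small pieces \cite{Ryff,BG}, and the linear interpolation of Jacobians \cite{Moser}.

Section \ref{sec:setting} presents the setting. In section \ref{sec:free} we exhibit a linear space of directions in which a shape can be moved at will. The other directions are subject to constraints, and section \ref{sec:mix} treats them by mixing. The main results are theorems \ref{th:path}, \ref{th:dist} and \ref{th:split} in section \ref{sec:geom}. A few facts on deformations are collected in the appendix.

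\section{Functional currents and the induced metric}
\label{sec:setting}
\subsection{A brief presentation of the setting}
Let $E=\R^n$ with $n\geq2$, and let the signal space $M$ be a Riemannian manifold. Ordinary currents correspond to the case where $M$ is a point. A \textbf{functional shape} is a pair $S=(X,f)$, where $X\subset E$ is a smooth compact oriented submanifold of dimension $1\leq d\leq n$ and $f:X\to M$ is Borel measurable. Signals that agree almost everywhere are identified. The manifold $X$ may have a boundary and several components $X_\nu$. We call $M_\nu$ the essential range of $f$ on $X_\nu$.

A functional $p$-form is a bounded continuous map $\omega:E\times M\to\Lambda^pE^*$. We view it as a family of ordinary forms $\omega_m$. Pull-backs, the exterior derivative $\dd$, contractions $\iota_v$ and Lie derivatives $\cL_v$ always act on $\omega_m$ \emph{with $m$ frozen}. Following \cite{CT}, the functional current, or \emph{fcurrent}, of $S$ is
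\[
C_S(\omega)=\int_X\omega_{f(x)}(x).
\]
Let $|\omega|_k$ be the $C^k$ norm on $E\times M$, and $\|T\|_{-k}=\sup\{T(\omega):|\omega|_k\leq1\}$ the dual norm. \textbf{Throughout the paper}, $W$ is a Hilbert space of functional $d$-forms such that
\begin{equation}
\label{eq:W}
|\omega|_3\leq c\,\|\omega\|_W .
\end{equation}
This holds for the tensor products of Gaussian kernels used in \cite{CT}. Any $T$ with $\|T\|_{-3}<\infty$ defines an element of $W'$ by restriction. The letter $c$ denotes constants that may change from line to line.

An \emph{isotopy} is a family $(\phi_t)_{t\in[0,1]}$ of smooth diffeomorphisms of $E$, continuous and piecewise smooth in $t$, and equal to the identity outside a fixed compact set. Let $G$ be the group of diffeomorphisms isotopic to $\Id$. All our isotopies take their values in $G$, and a \emph{loop} is an isotopy from $\Id$ to $\Id$. The group acts by $\phi\cdot(X,f)=(\phi(X),f\circ\phi^{-1})$ and by $\phi_*T(\omega)=T(\phi^*\omega)$, so that $C_{\phi\cdot S}=\phi_*C_S$. We fix a template $S$ and write
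\[
C=C_S,\qquad \cM=G\cdot S,\qquad \cK=\text{closed convex hull in $W'$ of }\{\phi_*C:\phi\in G\}.
\]

\subsection{The induced Riemannian metric}
If $v_t$ is the velocity field of an isotopy, then $\partial_t\phi_{t*}C(\omega)=\phi_{t*}C(\cL_{v_t}\omega)$. The induced metric therefore gives a vector field $v$, at a shape $S'$, the norm $\sup\{C_{S'}(\cL_v\omega):\|\omega\|_W\leq1\}$.

\begin{de}
The geodesic distance between $S_0,S_1\in\cM$ is
\[
\dist(S_0,S_1)=\inf\int_0^1\|\partial_t\phi_{t*}C\|_{W'}\,dt,
\]
the infimum being taken over all isotopies such that $\phi_0\cdot S=S_0$ and $\phi_1\cdot S=S_1$.
\end{de}
By the isotopy extension theorem, this amounts to using all smooth paths of embeddings. If $W$ does not separate shapes, $\dist$ may be only a pseudo-distance, and the completion is then that of the associated metric space.

For a path $R=(R_t)$, we denote by $\Var_k(R)$ its total variation for $\|\cdot\|_{-k}$, and by $\Var(R)$ its total variation in $W'$. Thus $\Var\leq c\Var_3\leq c\Var_2\leq c\Var_1$. Uniform approximation of a path says nothing about its length, so all our approximations are made in variation.

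We must also reach the final shape exactly. To do so, we start from \emph{any} isotopy $\phi_t$ with the required endpoints and replace it with $\phi_t\circ g_t$, where $g$ is a loop. The loop creates a fine structure that corrects the velocity of the current, and removes this structure before $t=1$.

\section{Free directions of motion}
\label{sec:free}
In this section $d<n$. We look for directions in which the current of a shape can be moved by deforming only a set of small volume.

\begin{de}
Let $\|e\|_{-2}<\infty$. An $\eps$-realization of $e$ at $S$ is an isotopy $g$ with $g_0=\Id$, supported in a compact set of volume less than $\eps$, such that
\[
\Var_2(g_{t*}C_S-te)<\eps .
\]
We say that $e$ is \emph{free} at $S$ if it has an $\eps$-realization for every $\eps>0$.
\end{de}
We shall use three properties of this notion.
\begin{itemize}
\item[(F1)] A limit for $\|\cdot\|_{-2}$ of free elements is free.
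\item[(F2)] If $e$ is free at $S$ and $\phi\in G$, then $\phi_*e$ is free at $\phi\cdot S$.
\item[(F3)] Suppose that for every $\eps$ there are an $\eps$-realization $k$ of $0$ at $S$ and an $\eps$-realization $g$ of $e$ at $k_1\cdot S$. Then $e$ is free at $S$.
\end{itemize}
The first is immediate and the second follows by conjugation. For the third, run $k$ during a short time $\eta$, then $g\circ k_1$. The error is at most $2\eps+2\eta\|e\|_{-2}$.

\subsection{Deformations in thin slabs}
We use coordinates $(u,z)$, with $z$ real and $u\in H$. They are either Euclidean coordinates, with $H=\R^{n-1}$, or polar coordinates near the unit circle of the plane, with $H=\R/2\pi\mathbb Z$ and radius $1+z$. Let $\beta^z$ be the restriction of a form $\beta$ to the level $z$. If this level is transverse to $X$ and $\partial X$, its intersection with $X$, carrying the signal $f$, defines a functional $(d-1)$-current $Y_z$ on $H$. We orient it so that the coarea formula reads
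\[
C(\dd z\wedge\beta)=\int Y_z(\beta^z)\,dz .
\]
A transverse level $z_0$ is called \emph{good} if
\[
\lim_{\delta\to0}\frac1\delta\int_{|z-z_0|<\delta}\|Y_z-Y_{z_0}\|_{-1}\,dz=0 .
\]
Finite measures form a separable space for $\|\cdot\|_{-1}$. Hence almost every level is good, by Sard's theorem and Lebesgue's theorem for Bochner integrals.

\begin{lem}
\label{lem:slab}
Assume that the level $0$ is good. Let $\psi_{t,s}$, for $t\in[0,1]$ and $s\in\R$, be a smooth family of diffeomorphisms of $H$, supported in a fixed compact set and equal to $\Id$ when $t=0$ or $|s|\geq1$. Set $w_{t,s}=(\partial_s\psi_{t,s})\circ\psi_{t,s}^{-1}$ and
\[
g^\delta_t(u,z)=(\psi_{t,z/\delta}(u),z),\qquad
\Sigma_t(\omega)=\int_{-1}^1Y_0(\psi_{t,s}^*\iota_{w_{t,s}}\omega^0)\,ds .
\]
Then $\Var_2(g^\delta_{t*}C-\Sigma_t)\to0$ as $\delta\to0$, and the support of $g^\delta$ has volume $O(\delta)$.
\end{lem}
\begin{proof}
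Write $\Psi_{t,s}=\psi_{t,s}\times\Id$. The chain rule gives
\[
(g_t^\delta)^*\omega=\Big[\Psi_{t,s}^*\omega+\delta^{-1}\dd z\wedge\Psi_{t,s}^*\iota_{w_{t,s}}\omega\Big]_{s=z/\delta}.
\]
Let $|\omega|_2\leq1$ and differentiate in $t$. The first term gives a bounded form supported in $\{|z|\leq\delta\}$, where $X$ has volume $O(\delta)$ by transversality. Therefore
\[
\partial_tg^\delta_{t*}C(\omega)=O(\delta)+\int_{-1}^1Y_{\delta s}(\gamma_{t,s}^{\delta s})\,ds,
\qquad \gamma^z_{t,s}=\partial_t(\psi_{t,s}^*\iota_{w_{t,s}}\omega^z).
\]
We have $|\gamma_{t,s}^z|_1\leq c$ and $|\gamma^z_{t,s}-\gamma^0_{t,s}|_0\leq c|z|$. So the integrand differs from $Y_0(\gamma^0_{t,s})$ by at most $c\|Y_{\delta s}-Y_0\|_{-1}+c\delta$. Since the level is good, the derivative converges to $\partial_t\Sigma_t(\omega)$, uniformly in $t$ and $\omega$. The claim on the support is clear.
\end{proof}

Fix a smooth function $\chi:\R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. Given a smooth isotopy $\psi_t$ of $H$ with $\psi_0=\Id$, we call \textbf{push} the isotopy
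\begin{equation}
\label{eq:push}
k^\delta_t(u,z)=(\psi_{t\chi(z/\delta)}(u),z).
\end{equation}
For a push, the integrand defining $\Sigma_t$ has the form $t\chi'(s)\Phi(t\chi(s))$, so $\Sigma_t=0$. Thus \emph{a push along a good level is an $\eps$-realization of $0$ for small $\delta$}, although $k_1^\delta=\psi_1\times\Id$ near that level. The two sides of the fold cancel. We now go around a small square, in place of going back and forth, so that the cancellation is no longer complete.

\begin{lem}
\label{lem:bracket}
Let $H=\R^{n-1}$ and assume that the level $0$ is good. Let $\psi$ be the end of an isotopy of $H$ starting at $\Id$, and let $v,w$ be smooth compactly supported vector fields on $H$. Then
\[
e(\omega)=\psi_*Y_0\big(\iota_w\iota_v\dd\omega^0-\dd\iota_w\iota_v\omega^0\big)
\]
is free at $S$.
\end{lem}
\begin{proof}
After a push, the level $0$ is still good and its slice is $\psi_*Y_0$. By (F3) we may thus assume $\psi=\Id$.

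Let $N$ be a large integer and $\eta=N^{-1/2}$. Let $(A(s),B(s))$ be a smooth path, equal to the origin for $|s|\geq1$, that runs $N$ times counterclockwise around the boundary of $[0,\eta]^2$, stopping at the corners. Denoting flows by exponentials, we apply lemma \ref{lem:slab} to $\psi_{t,s}=\exp(tA(s)v)\circ\exp(tB(s)w)$. Then $\Sigma_t(\omega)$ is $N$ times the integral of $\Phi_1\,dA+\Phi_2\,dB$ around $[0,t\eta]^2$, where
\begin{align*}
\Phi_1(A,B)&=Y_0\big(\exp(Bw)^*\exp(Av)^*\iota_v\omega^0\big),\\
\Phi_2(A,B)&=Y_0\big(\exp(Bw)^*\iota_w\exp(Av)^*\omega^0\big).
\end{align*}
The function $D=\partial_A\Phi_2-\partial_B\Phi_1$ is Lipschitz on $[0,1]^2$, uniformly for $|\omega|_2\leq1$. By Cartan's formula,
\[
D(0,0)=Y_0(\iota_w\cL_v\omega^0-\cL_w\iota_v\omega^0)=e(\omega).
\]
Green's formula gives $\Sigma_t(\omega)=N\int_{[0,t\eta]^2}D$, whence $\partial_t\Sigma_t(\omega)=2t\,e(\omega)+O(\eta)$. Taking $N$ large and then $\delta$ small makes $\Var_2(g_{t*}^\delta C-t^2e)$ arbitrarily small. It remains to reparametrize time by a fine piecewise affine interpolation of $\sqrt t$.
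\end{proof}

\subsection{Creation of punctual fcurrents}
Let $\sigma$ be a finite signed measure on $M$, $y\in E$, and $\xi$ a simple multivector of degree $d$ or $d+1$. According to this degree, we define the \emph{punctual fcurrent} based at $y$ by
\[
(\delta_y^\xi\otimes\sigma)(\omega)=\int\omega_m(y)(\xi)\,d\sigma(m)
\quad\text{or}\quad
(\partial\delta_y^\xi\otimes\sigma)(\omega)=\int\dd\omega_m(y)(\xi)\,d\sigma(m).
\]
Its \emph{family} is obtained by varying $y$ and $\xi$, with $\sigma$ and the degree fixed. Families are invariant under $G$. A family is called \emph{free} if all its members based outside $X$ are free at $S$. By (F2), this does not depend on the choice of $S$ in $\cM$.

\begin{lem}
\label{lem:family}
Let $e$ be a punctual fcurrent with $\xi\neq0$, based outside $X$ and free at $S$. If $\xi$ has degree $n$, assume that $-e$ is free as well. Then the family of $e$ is free.
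\end{lem}
\begin{proof}
Let $U$ be the component of $E\setminus X$ containing the base point. Elements of $G$ supported in $U$ fix $S$. They can send the base point anywhere in $U$, with any differential of positive determinant (see (D1) in the appendix). These differentials act transitively on nonzero simple $p$-vectors, up to sign if $p=n$. By (F2), all members of the family based in $U$ are free.

Let $U'$ be another component. An open set of hyperplanes meets both $U$ and $U'$, so one of them is good. Take a push along it that sends some $y\in U$ to a point of $U'$. If $e'$ is a member of the family based at $y$, then $k^\delta_{1*}e'$ does not depend on $\delta$ and is free at $k_1^\delta\cdot S$. It is free at $S$ by (F3), and the first part of the proof now applies in $U'$.
\end{proof}

The free directions are most easily described through their annihilator.
\begin{de}
\label{de:L}
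Let $W_0$ be the closed subspace of all $\omega\in W$ such that, for each component $X_\nu$:
\begin{itemize}
\item[(a)] if $d\leq n-2$, then $\dd\omega_m=0$ for all $m\in M_\nu$;
\item[(b)] if $2\leq d\leq n-1$, then $\omega_m$ is the same for all $m\in M_\nu$, and is zero when $\partial X_\nu\neq\emptyset$;
\item[(c)] if $d=1$ and $n=2$, then $\dd\omega_m$ is the same for all $m\in M_\nu$, and is zero when $\partial X_\nu\neq\emptyset$.
\end{itemize}
For $d=n$ we set $W_0=W$. We denote by $L\subset W'$ the annihilator of $W_0$, and by $P$ the orthogonal projection of $W'$ with kernel $L$.
\end{de}
Thus $\|PT\|_{W'}$ is the norm of the restriction of $T$ to $W_0$.

\begin{prop}
\label{prop:span}
The closed linear span in $W'$ of the free families contains $L$.
\end{prop}
\begin{proof}
We construct enough free families to ensure that a form of $W$ annihilated by all of them belongs to $W_0$. In cases (a) and (b), we first move $S$ in its orbit so that, in a cube around a given interior point, $X$ is the plane spanned by $\partial_1,\dots,\partial_{d-1},\partial_z$, where $\partial_i=\partial/\partial u_i$. Around a boundary point, in case (b), we take the half $\{u_1\geq0\}$ of this plane.

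\emph{Case (a).} Take a good level and a point of its slice, in the cube, at which the restriction of $f$ to the slice is approximately continuous. Translate this point to the origin and put $m=f(0)$. Choose $y=(y',0)\notin X$ and a smooth function $b$ supported in the unit ball of $H$ centered at $y'$. We apply lemma \ref{lem:bracket} with
\[
\psi(u)=y'+u/r\ \text{ for }|u|\leq r,\qquad v=b\,\partial_d,\qquad w=\partial_{d+1}\ \text{ near }\operatorname{supp}b .
\]
In that unit ball, $\psi_*Y_0$ is carried by the plane $\Pi=y'+\operatorname{span}(\partial_1,\dots,\partial_{d-1})$, and its signal tends to $m$ in measure as $r\to0$. For a constant signal, the exact term of lemma \ref{lem:bracket} has integral zero. By (F1),
\[
\omega\mapsto\pm\int_\Pi b\;\dd\omega_m(\partial_1,\dots,\partial_{d+1})
\]
is free. Concentrating $b$ at $y'$ and using (F1) and lemma \ref{lem:family}, we see that the family of $\partial\delta_y^\xi\otimes\delta_m$ is free. A form annihilated by these families satisfies $\dd\omega_{f(x)}=0$ for almost every $x$, by Fubini's theorem. Continuity in $m$ gives (a).

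\emph{Case (b).} Take a good level, which we translate to $0$, and a smooth function $b$ on $H$ supported in the section of the cube. Choose $y=(y',0)\notin X$. We apply lemma \ref{lem:bracket} with $\psi(u)=y'+ru$ on this section, $v=r^{-d}\psi_*(b\,\partial_d)$, and $w=\psi_*\partial_1$ near the support of $v$. On the section, the form $\alpha_m=r^{-d}\psi^*\omega_m^0$ differs from the constant form $\omega_m(y)|_H$ by $O(r)$, together with its first derivatives in $u$. The free element given by the lemma is
\[
Y_0\big(b\,\iota_{\partial_1}\iota_{\partial_d}\dd\alpha-\dd(b\,\iota_{\partial_1}\iota_{\partial_d}\alpha)\big).
\]
As $r\to0$ it converges, uniformly for $|\omega|_2\leq1$, to
\[
\pm\int\partial_1b(u)\;\omega_{f(u,0)}(y)(\partial_1,\dots,\partial_d)\,du_1\cdots du_{d-1},
\]
where the integral is over the slice. So the family of $\delta^\xi_y\otimes\sigma$ is free, $\sigma$ being the image under $f$ of the measure $\partial_1b\,du_1\cdots du_{d-1}$.

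Suppose that $\omega$ is annihilated by these families. Fix any $y$ and $\xi$, and put $q(x)=\omega_{f(x)}(y)(\xi)$. Then $\int q\,\partial_1b=0$ on almost every slice, so $\partial_1q=0$ as a distribution. In an interior chart, any of the $d$ coordinates of $X$ can play the role of $u_1$. Hence $q$ is almost everywhere constant on $X_\nu$. In a boundary chart we can choose $b$ with $\int_{u_1\geq0}\partial_1b\neq0$, so the constant is then zero. This gives (b).

\emph{Case (c).} Let $x,x'$ be distinct interior points of $X_\nu$ at which $f$ is approximately continuous. By straightening an arc that joins them, we may assume that $X$ meets the disc of radius $2$ exactly along its horizontal diameter, with $x=(1,0)$ and $x'=(-1,0)$. Put $\sigma=\delta_{f(x)}-\delta_{f(x')}$. If $X_\nu$ has an endpoint, we can also arrange that $X$ meets this disc along $[0,2]\times\{0\}$, with $x=(1,0)$, and we then put $\sigma=\delta_{f(x)}$. In both situations the unit circle $\mathbb S$ is a good level in polar coordinates.

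Let $N\in\mathbb Z\setminus\{0\}$, and perform the push associated with $\psi_t(u)=u+2\pi Nt$. The map $k_1^\delta$ is the identity outside the two annuli $\delta/2<|z|<\delta$. Let $C^\delta$ be the part of $k^\delta_{1*}C$ in the outer annulus. It consists of the curves $s\mapsto(u_0+2\pi N\chi(s),\delta s)$, $\frac12\leq s\leq1$, for $u_0\in X\cap\mathbb S$. Therefore $C^\delta$ converges for $\|\cdot\|_{-1}$ to
\[
\omega\mapsto\pm N\int_M\int_{\mathbb S}\omega_m\,d\sigma(m),
\]
with a sign that depends only on the orientation of $X$.

We now separate the two annuli. Fix a smooth $\zeta$ equal to $1$ for $z\leq\frac14$ and to $0$ for $z\geq\frac12$. Fix also a smooth nondecreasing $\kappa$ equal to $0$ for $s\leq0$ and to $1$ for $s\geq\frac12$. Choose a smooth $b(u)\geq0$ with $|N|\int b=1$, whose height tends to $0$ and whose support shrinks to $\{\pi/2\}$ as $|N|\to\infty$. For large $|N|$ and small $\delta$,
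\[
g_t(u,z)=\big(u,\;z+t\,b(u)\zeta(z)\kappa(z/\delta)\big)
\]
is an isotopy whose support has small area. The only part of $k_1^\delta(X)$ that it moves is the one in the outer annulus, where $g_t(u,z)=(u,z+tb(u))$. As $\delta\to0$ we thus get, uniformly in $t$ and for $|\omega|_2\leq1$,
\[
\partial_t(g_tk_1^\delta)_*C(\omega)\longrightarrow
\pm N\int_M\int_H b(u)\,\dd\omega_m(u,tb(u))(\partial_z,\partial_u)\,du\,d\sigma(m).
\]
As $N\to+\infty$ or $N\to-\infty$, the right side tends to the two opposite elements $\pm\partial\delta_y^\xi\otimes\sigma$, where $y$ is the point $u=\pi/2$ of $\mathbb S$ and $\xi=\partial_z\wedge\partial_u$. Both are free by (F3), so their family is free by lemma \ref{lem:family}. A form annihilated by all these families satisfies (c).
\end{proof}

\subsection{Adding a prescribed motion to an isotopy}
So far the shape was at rest. The next result superposes a motion in $L$ on an arbitrary deformation.

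\begin{prop}
\label{prop:add}
Let $\phi$ be an isotopy, $R$ an absolutely continuous path in $L$ with $R_0=R_1=0$, and $\eps>0$. There is an isotopy $\phi'$ with the same endpoints as $\phi$ such that
\[
\Var(\phi'_{t*}C-\phi_{t*}C-R_t)<\eps .
\]
\end{prop}
\begin{proof}
The set of paths $R$ in $W'$ for which the conclusion holds for all $\phi$ and $\eps$ is stable under sums and under limits in variation. An absolutely continuous path in a Hilbert space is the limit in variation of its piecewise affine interpolants. By proposition \ref{prop:span}, it suffices to treat $R_t=a(t)e$, where $e$ belongs to a free family and $a$ is piecewise affine with $a(0)=a(1)=0$.

By lemma \ref{lem:interp}, this path is as close as we wish in $\Var_3$ to
\begin{equation}
\label{eq:tents}
\sum_{0<j<J}\theta_j(t)\,\phi_{t*}e_j,\qquad e_j=a(t_j)(\phi_{t_j}^{-1})_*e,
\end{equation}
where the $\theta_j$ are the hat functions of a fine subdivision $(t_j)_{0\leq j\leq J}$. All the $e_j$ belong to the family of $e$. Punctual fcurrents depend continuously on their base point for $\|\cdot\|_{-2}$. By lemma \ref{lem:transport}, there is thus $r>0$ such that moving each base point by less than $r$ changes \eqref{eq:tents} by a variation as small as we wish.

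We construct loops $g^j_{\theta_j(t)}$ one after the other, keeping the total volume of their supports below that of a ball of radius $r$. Set $\phi^0=\phi$ and $\phi_t^j=\phi_t^{j-1}\circ g^j_{\theta_j(t)}$. At step $j$, move the base point of $e_j$ by less than $r$ so that it avoids $X$ and the supports of $g^1,\dots,g^{j-1}$. This is possible because $X$ is negligible in $E$. Then $e_j$ is free at $S$, and $\phi^{j-1}_{t*}e_j=\phi_{t*}e_j$. Let $g^j$ be an $\eps_j$-realization of $e_j$. We have
\[
\phi^j_{t*}C-\phi^{j-1}_{t*}C-\theta_j(t)\phi_{t*}e_j
=\phi^{j-1}_{t*}\big(g^j_{\theta_j(t)*}C-C-\theta_j(t)e_j\big).
\]
The path in parentheses has $\Var_2$ at most $2\eps_j$. Since $\eps_j$ is chosen after $\phi^{j-1}$, lemma \ref{lem:transport} makes the left side arbitrarily small in $\Var_3$. We sum over $j$ and take $\phi'=\phi^{J-1}$.
\end{proof}
The proposition is also true for $d=n$, since $L=0$ in that case.

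\section{Mixing in the constrained directions}
\label{sec:mix}
Some directions cannot be followed indefinitely. The domain enclosed by a hypersurface has a density between $0$ and $1$, and the distribution of the parameter of a curve in space is a positive measure. Convex combinations respect these constraints, and we now realize them by loops.

In this section, $\psi_0=\Id,\psi_1,\dots,\psi_N$ are elements of $G$, and $b(t)=(b_0(t),\dots,b_N(t))$ is a piecewise affine path of probability vectors with $b_0(0)=b_0(1)=1$. We write $|\dot b|=\sum_i|\dot b_i|$. Both constructions begin with a preparatory isotopy of small cost, which is undone at the end. We run these two phases in very short time intervals. The resulting change of time alters $b$ by an arbitrarily small variation, and we shall not mention it again.

\subsection{The case of images}
\begin{prop}
\label{prop:image}
Let $d=n$. For every $\eps>0$ there is a loop $g$ such that
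\[
\Var_1\Big(g_{t*}C-\sum_ib_i(t)\psi_{i*}C\Big)<\eps .
\]
\end{prop}
\begin{proof}
Write $\omega=h(y,m)\,\dd y_1\wedge\dots\wedge\dd y_n$ with $|h|_1\leq1$. Put $\sigma_y=\pm\delta_{f(y)}$ for $y\in X$, according to the orientation, and $\sigma_y=0$ elsewhere. Then
\[
\phi_*C(\omega)=\int_E\langle\sigma_{\phi^{-1}(y)},h(y,\cdot)\rangle\,dy\qquad(\phi\in G).
\]
Measures on $M$ are normed by duality with $C^1$ functions. Let $\sigma^i_y=\sigma_{\psi_i^{-1}(y)}$, and let $\Omega$ be a ball outside which all these functions vanish. Fix $\eta>0$. The constants in $O(\eta)$ below depend neither on $\eta$ nor on $h$.

\emph{Step 1: discretization.} By the theorems of Lebesgue and Vitali, we can cover $\Omega$, up to a volume $\eta$, by finitely many disjoint closed balls $B_j\subset\Omega$ with the following properties. Their radii $\rho_j$ are at most $\eta$, their centers $y_j$ are Lebesgue points of every $\sigma^i$, and the mean of $\|\sigma^i_y-\sigma^i_{y_j}\|$ on $B_j$ is at most $\eta$. Then
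\begin{equation}
\label{eq:discr}
\psi_{i*}C(\omega)=\sum_j|B_j|\,\langle\sigma^i_{y_j},h(y_j,\cdot)\rangle+O(\eta).
\end{equation}

\emph{Step 2: bringing a sample of each value into each ball.} Take disjoint closed concentric shells $Z_1,\dots,Z_N$ in the open unit ball, none containing its center. Fill a fraction at least $1-\eta$ of each shell with finitely many disjoint closed balls $B(c_l,r_l)$, and let $i(l)$ be the index of the shell containing the $l$-th ball. Choose distinct Lebesgue points $p_{jl}$ of $\sigma$ with $\|\sigma_{p_{jl}}-\sigma_{y_j}^{i(l)}\|\leq\eta$. For each pair $(j,l)$ such points form a set of positive measure, because $y_j$ is a Lebesgue point of $\sigma^{i(l)}$.

Since $n\geq2$, we can move the points $p_{jl}$ to $y_j+\rho_jc_l$ along smooth paths without collisions. We continue along $y_j+sc_l$, with $s$ decreasing from $\rho_j$ to a small $\delta$. Let balls of radii $\delta r_l$ be translated along these paths. There is $\lambda>1$ such that, for all small $\delta$, the concentric balls of radii $\lambda\delta r_l$ are disjoint at every time. The motion therefore extends to an isotopy $k_t$ whose velocity is supported in these larger balls and satisfies $|v_t|\leq c$ and $|Dv_t|\leq c/\delta$, with $c$ independent of $\delta$. Hence
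\[
\Var_1(k_{t*}C)\leq c\int_0^1\!\!\int_E(|v_t|+|Dv_t|)\,dy\,dt=O(\delta^{n-1}).
\]
The support of $k$ also has volume $O(\delta^{n-1})$. Let $\sigma'_y=\sigma_{k_1^{-1}(y)}$. For small $\delta$, the mean of $\sigma'$ on the shell $y_j+\delta Z_i$ is $\sigma^i_{y_j}+O(\eta)$, and $\int\|\sigma'-\sigma\|\leq\eta$.

\emph{Step 3: inflation.} In $B_j$ we use the volume coordinate $\tau=(|y-y_j|/\rho_j)^n$. Let $\Theta_0(\tau)=\tau$. For $i\geq1$, choose an increasing diffeomorphism $\Theta_i$ of $[0,1]$, equal to the identity near $0$ and $1$, that maps the interval corresponding to $y_j+\delta Z_i$ affinely onto an interval of length at least $1-\eta$. We omit the index $j$. Let $I_b$ act on each $B_j$ by preserving the rays and replacing $\tau$ with $\Theta_b(\tau)=\sum_ib_i\Theta_i(\tau)$, and let it be the identity elsewhere. This is a diffeomorphism, and \emph{its Jacobian $\Theta_b'(\tau)$ is linear in $b$}. Up to a term independent of $b$,
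\[
(I_bk_1)_*C(\omega)=\sum_j\int_{B_j}\langle\sigma'_y,h(I_b(y),\cdot)\rangle\,\Theta_b'(\tau)\,dy .
\]
We differentiate along $b=b(t)$. Since $|\partial_tI_b|\leq\frac1n\rho_j|\dot b|\,\Theta_b^{1/n-1}$, the term containing the derivative of $h$ is at most
\[
\sum_j\rho_j|\dot b|\,|B_j|\int_0^1\tfrac1n\Theta_b^{1/n-1}\Theta_b'\,d\tau\leq\eta\,|\dot b|\,|\Omega| .
\]
In the other term, replacing $h(I_b(y),\cdot)$ with $h(y_j,\cdot)$ produces an error of the same size. By step 2, for every $i\geq0$,
\[
\sum_j\Big\|\int_{B_j}\sigma'_y\,\Theta_i'(\tau)\,dy-|B_j|\,\sigma^i_{y_j}\Big\|=O(\eta).
\]
With \eqref{eq:discr}, this yields
\[
\partial_t(I_{b(t)}k_1)_*C(\omega)=\sum_i\dot b_i\,\psi_{i*}C(\omega)+O(\eta)|\dot b| .
\]
The required loop consists of $k_t$, then $I_{b(t)}k_1$, then $k_t$ backwards. We choose $\eta$ small, and then $\delta$.
\end{proof}

\subsection{The case of closed curves}
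Let $X$ be a union of closed curves, with arclength $dx$. We introduce the functional $0$-current
\[
\mu(h)=\int_Xh(x,x)\,dx,\qquad\text{so that}\qquad\phi_*\mu(h)=\int_Xh(\phi(x),x)\,dx .
\]
Its signal space is $X$ itself, and it records where each point of the template is sent. We can mix it while leaving the geometrical current almost at rest.

\begin{prop}
\label{prop:curve}
Let $\bar C$ be the fcurrent of $X$ with a locally constant signal, and let $\Omega$ be an open ball containing all the $\psi_i(X)$. For every $\eps>0$ there is a loop $g$ supported in $\Omega$ such that
\[
\Var_1\Big(g_{t*}\mu-\sum_ib_i(t)\psi_{i*}\mu\Big)<\eps,\qquad\Var_2(g_{t*}\bar C)<\eps .
\]
\end{prop}
\begin{proof}
Cut $X$ into arcs $\Gamma_j$ of length at most $\eta$ and pick $x_j\in\Gamma_j$. For each $j$ and each $i\geq1$ in turn, we send an interior point $p_{ji}$ of $\Gamma_j$ into $U_{ji}=B(\psi_i(x_j),\eta)\cap\Omega$, as follows. Take a hyperplane that meets $U_{ji}$ and crosses the present image of the interior of $\Gamma_j$ transversally at some point. After a small translation, it is good for the present shape and avoids the points already placed. A push along it, supported in $\Omega$, sends the crossing point into $U_{ji}$.

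For small $\delta$, this push fixes the points already placed, and the variation $\Var_2$ of the transported $\bar C$ is as small as we wish. The push moves only a part of $X$ of length $O(\delta)$, at bounded speed, so the transported $\mu$ has $\Var_1=O(\delta)$. We concatenate these pushes into an isotopy $k$ of arbitrarily small cost for $\bar C$ and for $\mu$, such that $k_1$ fixes $X$ pointwise outside a set of length $\eta$.

Choose a small arc around $p_{ji}$ whose image under $k_1$ lies in $U_{ji}$. Let $\Theta_i$ be a diffeomorphism of $X$ that preserves each $\Gamma_j$, is the identity near its ends, and stretches this small arc over a fraction at least $1-\eta$ of $\Gamma_j$. Put $\Theta_0=\Id$, and define $\Theta_b=\sum b_i\Theta_i$ in the arclength coordinate of each $\Gamma_j$. Interpolating linearly with the identity in a tubular neighborhood, we extend $\Theta_b$ to a smooth family $I_b\in G$ supported in $\Omega$, with $I_b=\Id$ when $b_0=1$.

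The current $(k_1I_b^{-1})_*\bar C$ does not depend on $b$. On the other hand,
\[
(k_1I_b^{-1})_*\mu(h)=\int_Xh(k_1(x),\Theta_b(x))\,\Theta_b'(x)\,dx .
\]
Let $|h|_1\leq1$. Since $|\partial_t\Theta_b|\leq\eta|\dot b|$, the derivative of this expression is
\[
\sum_i\dot b_i\sum_j\int_{\Gamma_j}h(k_1(x),x_j)\,\Theta_i'(x)\,dx+O(\eta)|\dot b| .
\]
By construction, for every $i\geq0$ the inner sum equals
\[
\sum_j|\Gamma_j|\,h(\psi_i(x_j),x_j)+O(\eta)=\psi_{i*}\mu(h)+O(\eta).
\]
The required loop consists of $k_t$, then $k_1I_{b(t)}^{-1}$, then $k_t$ backwards.
\end{proof}

\section{The geometry of an orbit}
\label{sec:geom}
\subsection{Geodesic distance and metric completion}
We keep assumption \eqref{eq:W}, and we suppose in this subsection that
\begin{equation}
\label{eq:H}
d\geq2,\qquad\text{or}\qquad d=1,\ \ \partial X=\emptyset\ \text{ and $f$ is smooth.}\tag{H}
\end{equation}

\begin{theo}
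\label{th:path}
Assume \eqref{eq:H}. Let $\psi_0,\psi_1\in G$, and let $T$ be an absolutely continuous path in $\cK$ from $\psi_{0*}C$ to $\psi_{1*}C$. For every $\eps>0$ there is an isotopy with $\phi_0=\psi_0$ and $\phi_1=\psi_1$ such that
\[
\int_0^1\|\partial_t\phi_{t*}C-\partial_tT_t\|_{W'}\,dt<\eps .
\]
\end{theo}
\begin{proof}
Replace $T$ with a piecewise affine interpolant, and perturb its interior vertices into the convex hull of the orbit. We may then assume that $T=T^C$, where
\[
T^Q_t=\sum_{i=0}^Na_i(t)\,\psi_{i*}Q,
\]
the $\psi_i$ belong to $G$, and $a$ is a piecewise affine path of probability vectors with $a_0(0)=a_1(1)=1$. It is enough to find isotopies $\phi$ from $\psi_0$ to $\psi_1$ for which
\begin{equation}
\label{eq:goal}
\Var\big(P(\phi_{t*}C-T_t)\big)\ \text{ is arbitrarily small.}
\end{equation}
Indeed, proposition \ref{prop:add} applied to $R_t=(\Id-P)(T_t-\phi_{t*}C)$ then concludes the proof. Note that \eqref{eq:goal} involves only test forms $\omega\in W_0$.

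We first explain how the loops of section \ref{sec:mix} are used. Let $Q$ be either the fcurrent of an $n$-dimensional shape or the $0$-current $\mu$. Let $\phi$ be any isotopy from $\psi_0$ to $\psi_1$. By lemma \ref{lem:interp}, $T^Q$ is approximated in $\Var_2$ by $\phi_{t*}U_t$, where
\[
U_t=\sum_{j,i}\theta_j(t)\,a_i(t_j)\,(\phi_{t_j}^{-1}\psi_i)_*Q .
\]
This is a piecewise affine path of convex combinations, and at $t=0$ and $t=1$ all the weight is on the identity. Proposition \ref{prop:image} or \ref{prop:curve} provides a loop $g$ with $\Var_1(g_{t*}Q-U_t)$ as small as we wish. By lemma \ref{lem:transport},
\begin{equation}
\label{eq:mixed}
\Var_2\big((\phi_tg_t)_*Q-T_t^Q\big)\ \text{ is arbitrarily small.}
\end{equation}

\emph{The case $d=n$} follows by taking $Q=C$.

For $d<n$, choose $m_\nu\in M_\nu$. Let $\bar C$ be the fcurrent of the union of the closed components of $X$, each carrying the constant signal $m_\nu$. If $d\geq2$, condition (b) of definition \ref{de:L} gives $\phi_*C=\phi_*\bar C$ on $W_0$ for all $\phi\in G$. If $d\leq n-2$, condition (a) and Stokes' formula give $\phi_*\bar C=0$ on $W_0$.

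\emph{The case $2\leq d\leq n-2$} is now immediate, since $P\phi_*C=0$ for all $\phi$.

\emph{The case $d=n-1$.} Each closed component bounds a compact domain $A_\nu$. Let $s_\nu=\pm1$ compare its orientation with that of $\partial A_\nu$. Let $Q$ be the $n$-dimensional fcurrent of a ball containing $X$, with the vector-valued signal $(\mathbf 1_{A_\nu})_\nu$. Fix $\kappa\in C_c^\infty(\R)$ with $\kappa(0)=0$ and $\kappa(1)=1$. For a value $p=(p_\nu)$ of this signal, set
\[
\hat\omega_p=\sum_\nu s_\nu\,\kappa(p_\nu)\,\dd\omega_{m_\nu}.
\]
Then $|\hat\omega|_2\leq c|\omega|_3$, and $\phi_*\bar C(\omega)=\phi_*Q(\hat\omega)$ for all $\phi\in G$ by Stokes' formula. So \eqref{eq:mixed} provides an isotopy $\phi$ from $\psi_0$ to $\psi_1$ with $\Var_3(\phi_{t*}\bar C-T_t^{\bar C})$ arbitrarily small. This proves \eqref{eq:goal} if $d\geq2$.

\emph{The case $d=1$.} Start from an isotopy $\phi$ from $\psi_0$ to $\psi_1$ for which $P(\phi_{t*}\bar C-T_t^{\bar C})$ has small variation. We have just constructed one if $n=2$, and any isotopy will do if $n\geq3$. Let $\omega\in W_0$ and $x\in X_\nu$. By (a) or (c), the form $\omega_{f(x)}-\omega_{m_\nu}$ is closed. It is the differential in $y$ of
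\[
F(y,x)=\int_0^1(\omega_{f(x)}-\omega_{m_\nu})(sy)(y)\,ds .
\]
For $\psi\in G$, the derivative of $x\mapsto F(\psi(x),x)$ has integral zero on $X$. Hence
\begin{equation}
\label{eq:parts}
\psi_*C(\omega)=\psi_*\bar C(\omega)-\psi_*\mu(\partial_xF).
\end{equation}
Let $\Omega$ be an open ball containing $X$ and the supports of $\phi$ and of all the $\psi_i$. Since $f$ is smooth, we have $|\partial_xF|_2\leq c|\omega|_3$ after multiplication by a fixed cutoff equal to $1$ on $\Omega$. Apply \eqref{eq:mixed} with $Q=\mu$ and $g$ supported in $\Omega$. By proposition \ref{prop:curve} and lemma \ref{lem:transport}, we can also make $\Var_3((\phi_tg_t)_*\bar C-\phi_{t*}\bar C)$ arbitrarily small. Both terms of \eqref{eq:parts} are then controlled, and $\phi_tg_t$ satisfies \eqref{eq:goal}.
\end{proof}

The diffeomorphisms at both ends are prescribed in this theorem. In particular, imposing a point correspondence induced by $G$ between the two shapes does not increase the infimum of the lengths.

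\begin{theo}
\label{th:dist}
Assume \eqref{eq:H}. Then, for all $S_0,S_1\in\cM$,
\[
\dist(S_0,S_1)=\|C_{S_1}-C_{S_0}\|_{W'},
\]
and the map $S'\mapsto C_{S'}$ extends to an isometry from the metric completion of $\cM$ onto $\cK$. If $W$ is a dense subspace of $C_0(E\times M,\Lambda^dE^*)$ and $S_0\neq S_1$, no isotopy attains the distance.
\end{theo}
\begin{proof}
No path is shorter than the chord, and theorem \ref{th:path} applied to the segment gives the reverse inequality. Applied to a path going from $C$ to a given point of $\cK$ and back, the same theorem shows that the orbit is dense in $\cK$.

A minimizing path would run along the segment, so there would be a shape $S'$ with $C_{S'}=\frac23C_{S_0}+\frac13C_{S_1}$. If $W$ is dense, this is an equality of vector measures on $E\times M$. Disintegrate them with respect to the $d$-dimensional measure on the union of the three supports. Above almost every point, the current of a shape gives either $0$ or a measure $\xi\,\delta_m$ with $|\xi|=1$. A combination of two such measures with weights $\frac23$ and $\frac13$ has this form only if they are equal. Hence $S_0=S_1$.
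\end{proof}

This gives a geometrical meaning to two common uses of currents, averaging and matching.

\begin{cor}
Assume \eqref{eq:H}.
\begin{itemize}
\item[(i)] Shapes $S_1,\dots,S_N\in\cM$ have a unique Fr\'echet mean in the completion of $\cM$, namely $\frac1N\sum_iC_{S_i}$. The currents of any minimizing sequence for $\sum_i\dist(\cdot,S_i)^2$ in $\cM$ converge to it.
\item[(ii)] Let $T\in W'$ be any target and $r>0$. Any two shapes of the set $\{S'\in\cM:\|C_{S'}-T\|_{W'}<r\}$ are joined by an isotopy that stays in this set.
\end{itemize}
\end{cor}
\begin{proof}
The arithmetic mean belongs to $\cK$, so (i) follows from the decomposition of the variance in a Hilbert space. For (ii), the segment between the two currents is a compact subset of an open ball, and theorem \ref{th:path} approximates it uniformly.
\end{proof}

The completion can be made explicit. We do so for connected shapes of intermediate dimension, which include surfaces in $\R^3$.

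\begin{prop}
\label{prop:K}
Let $X$ be connected, with $2\leq d\leq n-1$. If $\partial X\neq\emptyset$ or $d\leq n-2$, then $\cK$ is the Hilbert space $L$. Otherwise, suppose that $X$ is oriented as the boundary of a compact domain $A$, and fix $m$ in the essential range of $f$. Then $\cK$ is the closure of the set of all
\[
\omega\mapsto R(\omega)+\int_E\rho\;\dd\omega_m,
\]
where $R\in L$ and $\rho:E\to[0,1]$ is measurable with compact support.
\end{prop}
\begin{proof}
By proposition \ref{prop:add}, $\cK+L=\cK$. In the first case every $\phi_*C$ vanishes on $W_0$, so $\cK=L$. In the second case $\phi_*C(\omega)=\int_{\phi(A)}\dd\omega_m$ on $W_0$. It remains to approximate $\rho$ in $L^1$ by convex combinations of the functions $\mathbf 1_{\phi(A)}$.

Since $\rho=\int_0^1\mathbf 1_{\{\rho>s\}}ds$, it suffices to treat the indicator of a finite union $U$ of disjoint closed balls. Take an open ball $\Omega$ containing $A\cup U$, and fill most of $\Omega\setminus U$ with finitely many other disjoint closed balls. By (D1), some $\phi$ supported in $\Omega$ maps small balls of $A$ onto those of $U$, and small balls of $\Omega\setminus A$ onto the others. Then $\mathbf 1_{\phi(A)}$ is close to $\mathbf 1_U$.
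\end{proof}
In particular, the completion of the orbit of a connected surface depends neither on its genus nor on the way it is knotted. It depends on the signal only through its essential range.

\subsection{General shapes and fiber bundles}
Without assumption \eqref{eq:H}, the space $L$ still splits off from the geodesic distance. Define $\dist_P$ in the same way as $\dist$, with the speed $\|P\partial_t\phi_{t*}C\|_{W'}$.

\begin{theo}
\label{th:split}
For any functional shape $S$ and all $S_0,S_1\in\cM$,
\[
\dist(S_0,S_1)^2=\|(\Id-P)(C_{S_1}-C_{S_0})\|_{W'}^2+\dist_P(S_0,S_1)^2 .
\]
\end{theo}
\begin{proof}
The left side is at least the right side by Minkowski's inequality. Conversely, let $\phi$ lead from $S_0$ to $S_1$, and let $\ell$ be the length of $P\phi_{t*}C$. Let $s(t)$ be the normalized arclength of this path, with $s(t)=t$ if $\ell=0$. Apply proposition \ref{prop:add} to
\[
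R_t=(\Id-P)\big(C_{S_0}+s(t)(C_{S_1}-C_{S_0})-\phi_{t*}C\big).
\]
The path $\phi_{t*}C+R_t$ has length $\big(\ell^2+\|(\Id-P)(C_{S_1}-C_{S_0})\|_{W'}^2\big)^{1/2}$, and the result follows.
\end{proof}

Consider now a \emph{fiber bundle}, by which we mean $q$ disjoint compact arcs, each carrying a constant signal $m_\nu$. Its endpoints form a point $p$ of the manifold $\mathcal N$ of ordered $2q$-tuples of distinct points of $E$. For $p'\in\mathcal N$, let $J(p')$ be the projection by $P$ of the sum of the fcurrents of the $q$ straight segments with these endpoints and with signals $m_\nu$. The map $J:\mathcal N\to W'$ is of class $C^1$. Let $\dist_{\mathcal N}$ be the length pseudo-distance of the metric that it induces on $\mathcal N$.

\begin{cor}
If $S$ is a fiber bundle and $n\geq3$, then for all $S_1\in\cM$,
\[
\dist_P(S,S_1)=\min\{\dist_{\mathcal N}(p,\psi(p)):\ \psi\in G,\ \psi\cdot S=S_1\}.
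\]
\end{cor}
\begin{proof}
Only finitely many configurations $\psi(p)$ occur. By condition (a), $P\phi_*C=J(\phi(p))$ for all $\phi\in G$. So it suffices to lift a smooth path from $p$ to $\psi(p)$, followed by a pause, to an isotopy from $\Id$ to $\psi$. By (D2), the path lifts to an isotopy ending at some $\psi'$ with $\psi'(p)=\psi(p)$. Since $\mathcal N$ is simply connected for $n\geq3$, (D2) also shows that $\psi'$ is isotopic to $\psi$ with the image of $p$ held fixed.
\end{proof}
The geodesic problem for such bundles is thus reduced to one in dimension $2qn$.

\subsection{Three situations in which the equality fails}
We end by showing that the absence of endpoints, the growth of the volume and the cancellation specific to currents all play a role. Recall that the oriented varifold of $X$ is the image of its volume measure under $x\mapsto(x,\xi(x))\in E\times\Lambda^dE$, where $\xi(x)$ is the unit tangent $d$-vector \cite{KCC}.

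\begin{prop}
\label{prop:limits}
Let $M$ be a Euclidean space, let $W$ be given by a tensor product of Gaussian kernels, and let $S_0,S_1\in\cM$ have supports $X_0,X_1$.
\begin{itemize}
\item[(i)] Suppose that $S$ is a fiber bundle, and that the endpoints of $S_0$ and $S_1$, counted with their signs and signals, do not coincide. Then $\dist(S_0,S_1)>\|C_{S_1}-C_{S_0}\|_{W'}$.
\item[(ii)] Suppose that $\partial X=\emptyset$, that $f$ is bounded, and that $X_0\neq X_1$ as oriented submanifolds. For every $V<\infty$, the infimum of the lengths of paths whose shapes have volume at most $V$ is strictly larger than $\|C_{S_1}-C_{S_0}\|_{W'}$.
\item[(iii)] Suppose that $\partial X=\emptyset$ and that $X_0\neq X_1$ as oriented submanifolds. For oriented varifolds with a Gaussian kernel on $E\times\Lambda^dE$, the induced geodesic distance between $X_0$ and $X_1$ is strictly larger than the kernel distance.
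\end{itemize}
\end{prop}
\begin{proof}
In a Hilbert space, consider paths from $T_0$ to $T_1$ whose lengths tend to $\|T_1-T_0\|$. By uniform convexity, the points at one third of their lengths converge to $\frac23T_0+\frac13T_1$. If one of the assertions failed, this point would therefore be a limit of admissible shapes. We use the fact that, for $\theta_0,\theta_1\in\{-1,0,1\}$, the number $\frac23\theta_0+\frac13\theta_1$ is an integer only if $\theta_0=\theta_1$.

(i) The signed endpoints define a measure of mass $2q$ on $E\times M$ with integer weights. Translates of the Gaussian span a dense subspace of $C_0(E\times M)$, and their differentials in the space variable belong to $W$. So these measures converge vaguely to the corresponding combination. Such a limit has integer weights, which is a contradiction.

(ii) Since $W$ is dense in $C_0$ and the masses are bounded, the fcurrents converge weakly as measures. Since $f$ is bounded, the ordinary currents of the supports converge to $\frac23[X_0]+\frac13[X_1]$. By the Federer--Fleming theorem, a weak limit of integer rectifiable currents without boundary and with locally bounded masses has integer multiplicity \cite[Theorem 27.3]{Simon}. This is again a contradiction.

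(iii) The kernel and the measures are positive, so a bound on the norms gives a uniform bound on the mass above every unit cube of $E$. A subsequence converges vaguely to a measure with the same bound. Its convolution with the Gaussian equals that of the combination of the two varifolds. Both measures are tempered, so they coincide by the Fourier transform. The associated currents then converge to $\frac23[X_0]+\frac13[X_1]$ with locally bounded masses, and we conclude as in (ii).
\end{proof}

\section{Conclusion and outlook}
Under \eqref{eq:W} and \eqref{eq:H}, the kernel distance between two functional shapes of an orbit is the infimum of the costs of the deformations that join them, when this cost is measured by the kernel itself. Segments and averages of currents, which usually lie outside the orbit, are the geodesics and the means of its completion. For fiber bundles in dimension at least three, the whole difference between the two distances comes from the endpoints.

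The paths we have built are very oscillatory. We give no bound on their energy for the right-invariant metrics used in registration, and we make no claim about the convergence of gradient descent. In view of proposition \ref{prop:limits}, a natural next step is to find how much volume is needed to come within $\eps$ of the chord. Kernels less regular than \eqref{eq:W}, and the value of the geodesic distance for varifolds, also remain to be studied.

\appendix
\section{Deformations and transport of paths}
We use two classical facts of differential topology \cite[Chapter 8]{Hirsch}, \cite{Palais}.
\begin{itemize}
\item[(D1)] Let $U$ be a connected open subset of a Euclidean space of dimension at least two. Any orientation-preserving embedding into $U$ of a finite disjoint union of closed balls of $U$ extends to the end of an isotopy that starts at $\Id$ and is compactly supported in $U$. This provides the straightenings and the local dilations of section \ref{sec:free}.
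\item[(D2)] Smooth paths and smooth homotopies of embeddings of a compact manifold, in particular of a finite set, lift to the group of compactly supported diffeomorphisms, with prescribed initial values.
\end{itemize}

\begin{lem}
\label{lem:transport}
Let $\phi$ be an isotopy and $k\in\{1,2\}$. There is a constant $c$, depending on $\phi$, such that $\Var_{k+1}(\phi_{t*}R_t)\leq c\Var_k(R)$ for every path with $R_0=0$.
\end{lem}
\begin{proof}
We have $|\phi_t^*\omega|_k\leq c|\omega|_k$ and $|\phi_t^*\omega-\phi_s^*\omega|_k\leq c|t-s|\,|\omega|_{k+1}$. Hence
\[
\|\phi_{t*}R_t-\phi_{s*}R_s\|_{-k-1}\leq c\|R_t-R_s\|_{-k}+c|t-s|\,\|R_s\|_{-k}.
\]
We sum over a subdivision and use $\|R_s\|_{-k}\leq\Var_k(R)$.
\end{proof}

\begin{lem}
\label{lem:interp}
Let $\phi$ be an isotopy, $k\in\{0,1\}$, and $T_t=\sum_ia_i(t)Q_i$ a finite sum in which the $a_i$ are continuous and piecewise affine and $\|Q_i\|_{-k}<\infty$. Let $(t_j)$ be a subdivision of $[0,1]$ containing the break points of $\phi$ and of the $a_i$. Let $\theta_j$ be its hat functions, that is, the piecewise affine functions equal to $1$ at $t_j$ and to $0$ at the other nodes. Then, as the mesh tends to zero,
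\[
\Var_{k+2}\Big(\sum_j\theta_j(t)\,(\phi_t\phi_{t_j}^{-1})_*T_{t_j}-T_t\Big)\longrightarrow0 .
\]
\end{lem}
\begin{proof}
Let $I$ be an interval between consecutive break points. The map $\Xi(t,s)=(\phi_t\phi_s^{-1})_*T_s$ is of class $C^1$ on $I\times I$ for the norm $\|\cdot\|_{-k-2}$. Indeed, the first derivatives of $(\phi_t\phi_s^{-1})^*\omega$ in $(t,s)$ are Lipschitz for $|\cdot|_k$, uniformly for $|\omega|_{k+2}\leq1$. On $[t_j,t_{j+1}]$, the derivative of the sum in the statement is
\[
\frac{\Xi(t,t_{j+1})-\Xi(t,t_j)}{t_{j+1}-t_j}+\theta_j(t)\,\partial_1\Xi(t,t_j)+\theta_{j+1}(t)\,\partial_1\Xi(t,t_{j+1}).
\]
It converges uniformly to $(\partial_1\Xi+\partial_2\Xi)(t,t)=\partial_tT_t$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBM} M. Bauer, M. Bruveris, and P. W. Michor. Overview of the geometries of shape spaces and diffeomorphism groups. \emph{J. Math. Imaging Vision}, 50:60--97, 2014.
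\bibitem{Benn} J. Benn, S. Marsland, R. I. McLachlan, K. Modin, and O. Verdier. Currents and finite elements as tools for shape space. \emph{J. Math. Imaging Vision}, 61, 2019. arXiv:1702.02780.
\bibitem{BG} Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. \emph{Calc. Var. Partial Differential Equations}, 16:147--164, 2003.
\bibitem{Charon} N. Charon. Riemannian metrics on shapes induced by measure embeddings. In \emph{Math in the Black Forest: Workshop on New Directions in Shape Analysis}, 2018. arXiv:1811.01370.
\bibitem{CP} N. Charon and T. Pierron. On length measures of planar closed curves and the comparison of convex shapes. arXiv:2010.13964, 2020.
\bibitem{CT} N. Charon and A. Trouv\'e. Functional currents: a new mathematical tool to model and analyse functional shapes. \emph{J. Math. Imaging Vision}, 48, 2014. arXiv:1206.3564.
\bibitem{Durrleman} S. Durrleman, X. Pennec, A. Trouv\'e, and N. Ayache. Statistical models of sets of curves and surfaces based on currents. \emph{Medical Image Analysis}, 13:793--808, 2009.
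\bibitem{Gromov} M. Gromov. \emph{Partial Differential Relations}. Springer, 1986.
\bibitem{Hirsch} M. W. Hirsch. \emph{Differential Topology}. Springer, 1976.
\bibitem{KCC} I. Kaltenmark, B. Charlier, and N. Charon. A general framework for curve and surface comparison and registration with oriented varifolds. In \emph{Proc. CVPR}, 2017.
\bibitem{MM} P. W. Michor and D. Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. \emph{Doc. Math.}, 10:217--245, 2005.
\bibitem{Moser} J. Moser. On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.}, 120:286--294, 1965.
\bibitem{Nash} J. Nash. $C^1$ isometric imbeddings. \emph{Ann. of Math.}, 60:383--396, 1954.
\bibitem{Palais} R. S. Palais. Local triviality of the restriction map for embeddings. \emph{Comment. Math. Helv.}, 34:305--312, 1960.
\bibitem{Rindler} F. Rindler. Space-time integral currents of bounded variation. arXiv:2109.12447, 2021.
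\bibitem{Ryff} J. V. Ryff. Orbits of $L^1$-functions under doubly stochastic transformations. \emph{Trans. Amer. Math. Soc.}, 117:92--100, 1965.
\bibitem{Simon} L. Simon. \emph{Lectures on Geometric Measure Theory}. Australian National University, 1983.
\bibitem{SL} H. J. Sussmann and W. Liu. Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories. In \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991.
\bibitem{VG} M. Vaillant and J. Glaun\`es. Surface matching via currents. In \emph{Information Processing in Medical Imaging}, pages 381--392, 2005.
\bibitem{YMSM} L. Younes, P. W. Michor, J. Shah, and D. Mumford. A metric on shape space with explicit geodesics. \emph{Rend. Lincei Mat. Appl.}, 19:25--57, 2008.
\end{thebibliography}
\end{document}
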